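# Personalized Plans: How Many Treatments Must Each Patient Try?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plans that use covariates to give each patient the individually best of $K$ treatments, when a patient in the trial can receive only $m$ of them. With no model for the responses, the large sample minimax regret in the probability of a correct assignment is $1-1/K$ for $m=1$, and $1/2-1/K$ for $m=2$ and $K\ge4$. As $K$ grows, it tends to $4/15$ for $m=3$ and to $1/4$ whenever $4\le m=o(\sqrt K)$. Throughout the range $4\le m=o(K)$ it is asymptotically one half of the error of approximate inclusion–exclusion. We also give an explicit design whose accuracy is asymptotically at least the square of the best accuracy, provided the latter is at least $2/m$. This square law is sharp for $m=o(\sqrt K)$.

**Key Words:** Approximate inclusion–exclusion; Crossover designs; Minimax regret; Personalized treatments

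## 1. Introduction

Most methods for personalized treatment seek the largest conditional mean response (Qian and Murphy, 2011; Zhao et al., 2012). Siriwardhana, Zhao, Datta and Kulasekera (manuscript), from whom this work starts, have another goal. They count an assignment as correct when it gives the largest of the patient's $K$ counterfactual responses. A parallel arm trial shows only one of these responses. They therefore maximize a proxy, the probability of dominance among independent patients with a common score, and prove consistency for the proxy under single index models. Siriwardhana, Kulasekera and Datta (2019) develop model based selection for crossover data. Parnas et al. (2026) study a similar proxy for two treatments, where it has long been known that the proxy and the within-patient probability can disagree (Hand, 1992). Kawakami and Tian (2026) identify the probability of being individually best under rank invariance and bound it otherwise. These papers leave open how nearly the original goal can be reached, and what is gained by giving each patient several treatments.

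The closest results concern rankings without covariates. Halpern et al. (2024) show that rankings of $K-1$ alternatives do not determine which of $K$ is most often first, using populations in which the relevant gap is exponentially small in $K$. Chierichetti et al. (2024) show that subsets of size of order $\sqrt K$ are necessary and sufficient to predict all choice probabilities to within a small constant. That scale goes back to the approximate inclusion–exclusion of Linial and Nisan (1990). Nunley (2026) obtains sharp regret constants for utilitarian welfare when each voter reports the top few alternatives, which is information a trial cannot supply. With covariates, Dudík et al. (2015) learn from paired comparisons, but their target is a rule that no other rule beats pairwise.

Here we determine the minimax regret for correct assignment over all trials that give each patient at most $m$ treatments. We first show that its large sample value $R(K,m)$ is unaffected by covariates, by adaptive design, or by observing numerical responses instead of ranks. We then evaluate it exactly for $m\le2$, asymptotically for every $m=o(K)$, and within absolute constant factors in all remaining cases. For large $K$ the successive values are
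$$1,\quad \tfrac12,\quad \tfrac4{15},\quad \tfrac14,\quad \tfrac14,\quad\ldots$$
Thus four treatments per patient achieve everything that $o(\sqrt K)$ treatments can. The constant $1/4$ has a simple source: if the best plan has accuracy $v$, short trials can guarantee $v^2$, and the maximum of $v-v^2$ is $1/4$.

Section 2 defines the problem, describes the design and states the results. Section 3 illustrates them, and Section 4 discusses their limits. Complete proofs are in the Appendix.

## 2. Treatment Selection

Fix $K\ge3$ and $1\le m<K$. A *population* is a law $P$ for covariates $X\in\mathbb R^r$ and counterfactual responses $Y^*=(Y_1^*,\ldots,Y_K^*)$. The patient's best treatment is $W=\arg\max_kY_k^*$. A *plan* is a Borel map $d:\mathbb R^r\to\{1,\ldots,K\}$, and its *accuracy* is
$$V(d)=P[d(X)=W].$$
For a class $\mathcal D$ of plans, put $V^*=\max_{d\in\mathcal D}V(d)$.

An *$m$-period procedure* sees the covariates of $n$ patients and administers treatments, at most $m$ to any one patient. Every choice may depend on external randomization and on all earlier observations, including those on the same patient. The procedure ends by reporting a plan $\hat d$, which need not lie in $\mathcal D$. As in Manski (2007), we judge it by its worst regret, and define
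$$R_n(K,m;\mathcal D)=\inf_{\text{procedures}}\ \sup_P\ \{V^*-EV(\hat d)\}.\tag{1}$$

The limit of (1) is the value of a finite problem. For a law $Q$ on rankings of the treatments, let $q_j(Q)$ be the probability that $j$ is first, and let $q(Q)=(q_1(Q),\ldots,q_K(Q))'$. Write $Q\sim Q'$ if the two laws induce the same distribution of rankings on every set of $m$ treatments. A *configuration* consists of a probability vector $w$ and laws $Q_1\sim\cdots\sim Q_K$. Its *loss* is
$$L=\min_\pi\sum_iw_i\{q_i(Q_i)-\pi'q(Q_i)\}=\sum_iw_iq_i(Q_i)-\max_j\sum_iw_iq_j(Q_i),\tag{2}$$
where $\pi$ ranges over probability vectors. Let $R(K,m)$ be the largest loss of a configuration.

For $0\le\ell<N$, define
$$A(N,\ell)=\min_{\deg f\le\ell}\ \max_{z\in\{0,1\}^N}\big|f(z)-I[z=0]\big|,\tag{3}$$
where $f$ is a real multilinear polynomial. Note that $0<A(N,\ell)\le A(N,0)=1/2$. By linear programming duality, (3) is the error of approximate inclusion–exclusion. That is, it is the least worst case error in recovering the probability of a union of $N$ events from the probabilities of intersections of at most $\ell$ of them.

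Our explicit design applies for $m\ge2$ and finite $\mathcal D$. Put
$$\varepsilon_n=\sqrt{mK\log|\mathcal D|/n},\qquad \eta=\varepsilon_n/(mK),$$
and suppose $\varepsilon_n\le1$. Start with the uniform distribution $\omega_1$ on $\mathcal D$, and treat patient $t=1,\ldots,n$ as follows.

1. Set $w_{t,i}(x)=\omega_t\{d:d(x)=i\}$ and $\pi_{t,i}(x)=(1-K\eta)w_{t,i}(x)+\eta$.
2. Draw a nonempty set of at most $m$ treatments that contains $i$ with probability $\min\{1,m\pi_{t,i}(X_t)\}$. These probabilities sum to a number in $[1,m]$, so systematic sampling does this (Madow, 1949).
3. Administer these treatments, and let $J_t$ be the one with the largest response.
4. Multiply the weight of each plan with $d(X_t)=J_t$ by $\exp\{\eta/\pi_{t,J_t}(X_t)\}$, and normalize to obtain $\omega_{t+1}$.

Finally, draw $\tau$ and $U$ independently and uniformly from $\{1,\ldots,n\}$ and $(0,1)$, and report
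$$\hat d(x)=\min\Big\{k:\sum_{i\le k}\pi_{\tau,i}(x)\ge U\Big\}.\tag{4}$$
The function $\pi_t(\cdot)$ is independent of patient $t$, so
$$EV(\hat d)=\frac1n\sum_{t=1}^nE\,\pi_{t,W_t}(X_t).\tag{5}$$
The weighting is adapted from Auer et al. (2002). Unlike their reward, ours is never observed, because the best treatment tried need not be $W_t$.

### 2.1 Theoretical Properties

The following conditions are in force throughout.

**Assumption 1.** Patients are independent draws from $P$, and the $K$ responses of a patient are almost surely distinct.

**Assumption 2.** Giving treatment $k$ to a patient reveals $Y_k^*$.

**Assumption 3.** The class $\mathcal D$ is finite and contains the $K$ constant plans.

**Remark 1.** No regression model, smoothness or moment condition is imposed. Assumption 2 excludes period and carryover effects, but noise within a patient is allowed. Our upper bounds hold if, given a latent patient state, responses in different periods are independent with laws depending only on the treatment. Our lower bounds hold in any model containing the present one.

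We first reduce the statistical problem to (2).

**Theorem 1.** *There is a constant $C_K$, depending only on $K$, such that for all $n$ and $\mathcal D$,*
$$R(K,m)\le R_n(K,m;\mathcal D)\le R(K,m)+C_K\sqrt{\log|\mathcal D|/n}.$$
*The upper bound is attained by giving every patient a uniformly random set of $m$ treatments and using only the within-patient ranks of the responses.*

**Remark 2.** Finiteness of $\mathcal D$ does not affect the limit. Let $\mathcal D_n$ consist of the plans that are constant on the cells of a dyadic grid in a box, and constant outside it. Refine the grid and enlarge the box so slowly that $\log|\mathcal D_n|=o(n)$. These classes approximate every Borel plan in probability. Hence, for every population, the limiting regret against *all* plans is at most $R(K,m)$. No smaller number has this property, because the populations in the lower bound do not depend on $n$.

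Our main result evaluates $R(K,m)$.

**Theorem 2.**

*(i) $R(K,1)=1-1/K$.*

*(ii) $R(3,2)=3-2\sqrt2$, and $R(K,2)=1/2-1/K$ for $K\ge4$.*

*(iii) $R(K,3)\le\frac4{15}$. For $K\ge17$, also $R(K,3)\ge\frac4{15}\big(1-\frac1{K-5}\big)$.*

*(iv) For $m\ge2$,*
$$\frac{K-2}{2K}\,A(K-2,m-2)\le R(K,m)\le A(K-2,m-2).$$
*For $m\ge4$, also*
$$R(K,m)\le\tfrac12A(K-4,m-4).$$

To see that the bounds in (iv) meet, we need some properties of $A$. Parts (a) and (b) below are known (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Part (c) gives the sharp constant.

**Lemma 1.** *Let $1\le\ell<N$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) $A$ is nondecreasing in its first argument, and $A(N,\ell)\le A(N-1,\ell-1)\le2A(N,\ell)$.*

*(b) $A(N,\ell)\ge\frac12-\ell^2/N$, and $\frac12e^{-C\ell^2/N}\le A(N,\ell)\le\frac12e^{-c\ell^2/N}$.*

*(c) As $\alpha=\ell/N\to0$, we have $A(N,\ell-1)/A(N,\ell)=1+O(\alpha\log(1/\alpha))$.*

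**Corollary 1.**

*(a) For $m\ge4$, we have $\frac14-\frac{m^2}{2K}\le R(K,m)\le\frac14$.*

*(b) If $m\ge4$ and $m/K\to0$, then*
$$R(K,m)=\tfrac12A(K,m)\Big\{1+O\Big(\frac mK\log\frac Km\Big)\Big\}.$$

*(c) For all $2\le m<K$, we have $\frac16A(K,m)\le R(K,m)\le4A(K,m)$. In particular, $R(K,m)\to0$ if and only if $m^2/K\to\infty$.*

The error in (b) is relative, so the formula remains sharp when the regret is very small. We turn next to the explicit design, whose guarantee adapts to the unknown $V^*$.

**Theorem 3.** *For $m\ge2$ and $\varepsilon_n\le1$, the design in Steps 1–4 satisfies*
$$EV(\hat d)\ge2vV^*-(1+4\varepsilon_n)v^2\qquad\text{for every }v\ge2/m.\tag{6}$$
*In particular:*

*(a) $EV(\hat d)\ge(1-4\varepsilon_n)(V^*)^2$ whenever $V^*\ge2/m$.*

*(b) With four periods, $V^*-EV(\hat d)\le\frac14+\varepsilon_n$.*

*(c) With two periods, $1-EV(\hat d)\le2(1-V^*)+4\varepsilon_n$.*

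The square in (a) is sharp, even for responses on a three grade scale.

**Theorem 4.** *Let $v_1,\ldots,v_k>0$ sum to one, and suppose $N=K-k>m$. There are populations $P_1,\ldots,P_k$ with the following properties. Each response is a grade in $\{0,1,2\}$ plus independent noise that is uniform on $(0,\frac12)$. Under $P_i$ we have $|V^*-v_i|\le2m^2/N$. Every $m$-period procedure, with any sample size, satisfies*
$$\sum_{i=1}^k\frac{E_{P_i}V(\hat d)-1/N}{v_i}\le1.$$
*Hence $E_{P_i}V(\hat d)\le v_i^2+1/N$ for some $i$.*

Let $K\to\infty$ with $m=o(\sqrt K)$. Equal $v_i$ show that the square cannot be exceeded at $V^*=1/2,1/3,\ldots$. Taking $k=2$ shows that any guarantee above $v^2$ at accuracy $v$ must fall below $(1-v)^2$ at accuracy $1-v$.

## 3. Implications for Trial Design

Table 1 collects the limits for many treatments. All entries are proved values.

| Treatments per patient | Limit of $R(K,m)$ |
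|---|---|
| $m=1$ | $1$ |
| $m=2$ | $1/2$ |
| $m=3$ | $4/15$ |
| $4\le m=o(\sqrt K)$ | $1/4$ |
| $m/\sqrt K\to\infty$ | $0$ |

Table 1: Minimax regret for correct assignment as $K\to\infty$.

The second period already matters for the cases $K=3$ and $K=4$ examined by Siriwardhana, Zhao, Datta and Kulasekera. It lowers the minimax regret from $0.667$ to $0.172$ in the first case, and from $0.75$ to $0.25$ in the second.

A correct model for each arm cannot replace the second period. Let $U$ be uniform on $(0,1)$, let $0<\delta<1$, and put $Y_j^*=\Phi^{-1}\big((U+\delta j/K)\bmod1\big)$, where $\Phi$ is the standard normal distribution function. Each arm follows a single index model with zero link and normal errors, so the dominance probabilities for independent patients all equal $1/K$. Yet treatment $K$ is best with probability at least $1-\delta$. Relabeling the treatments leaves parallel arm data unchanged. Every one-period procedure therefore has accuracy at most $1/K+\delta$ under some labeling. By Theorem 3(c), two periods give accuracy at least $1-2\delta-4\varepsilon_n$ under every labeling.

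## 4. Discussion

The attainable probability of a correct assignment is governed by the number of treatments tried on each patient. More patients, richer covariates and adaptive allocation cannot lower the worst case regret below $R(K,m)$. Any better guarantee must rest on assumptions about the population.

Several limits should be noted. For $m\ge3$ and finite $K$, we have determined $R(K,m)$ in general only within a factor $2K/(K-2)$. The constant $C_K$ in Theorem 1 is not explicit, although Theorem 3 is fully explicit. Both procedures keep a weight for every plan, which is costly for large classes. The positive results concern conditions for which crossover is feasible. Finally, correct assignment ignores the size of the differences between responses, so it answers a different clinical question from mean response.

## Bibliography

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 48–77.

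Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A. and Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS* 37.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 970–983.

Dudík, M., Hofmann, K., Schapire, R. E., Slivkins, A. and Zoghi, M. (2015). Contextual dueling bandits. *COLT*.

Gravin, N., Sun, E. and Tang, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *FOCS*; arXiv:2204.01418.

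Halpern, D., Hossain, S. and Tucker-Foltz, J. (2024). Computing voting rules with elicited incomplete votes. arXiv:2402.11104.

Hand, D. J. (1992). On comparing two treatments. *Amer. Statist.* 46, 190–192.

Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 465–477.

Kawakami, Y. and Tian, J. (2026). Potential outcome rankings for counterfactual decision making. *AAAI*; arXiv:2511.10776.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10, 349–365.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. *J. Econometrics* 139, 105–115.

Nunley, J. (2026). Four ranks suffice for optimal additive distortion. arXiv:2612.27412.

Parnas, D., Even, M., Josse, J. and Shalit, U. (2026). Preference-based conditional treatment effects and policy learning. arXiv:2602.03823.

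Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* 39, 1180–1210.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Siriwardhana, C., Kulasekera, K. B. and Datta, S. (2019). Personalized treatment selection using data from crossover designs with carry-over effects. *Stat. Med.* 38.

Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. Personalized plans with multiple treatments. Manuscript, University of Louisville.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *J. Amer. Statist. Assoc.* 107, 1106–1118.

## Appendix

For a ranking $\sigma$, let $W(\sigma)$ be its first treatment and $\sigma|_S$ its restriction to a set $S$. We write $i\succ j$ when $i$ is ranked above $j$. Let $\mathcal H$ be the linear span of the functions of $\sigma|_S$, over all $S$ with $|S|=m$. Then $Q\sim Q'$ exactly when $E_Qh=E_{Q'}h$ for all $h\in\mathcal H$. We denote by $d^*$ a plan in $\mathcal D$ with accuracy $V^*$.

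**Lemma 2.** *Let $X$ have a fixed law and be independent of $Y^*$. Let $P_1,P_2,\ldots$ be laws for $Y^*$ with the same $m$-dimensional marginals. For every procedure there is a probability vector $\pi$ such that, under each $P_i$,*
$$EV(\hat d)=\sum_j\pi_jP_i[W=j],\qquad V^*=\max_jP_i[W=j].$$

*Proof.* Condition on the external randomization and on all covariates, including the covariate $X$ of a new patient. Fix sets $S_1,\ldots,S_n$ of size at most $m$. The event that each patient $t$ receives exactly $S_t$ and that $\hat d(X)=j$ is determined by the responses in those sets. Its probability therefore does not depend on $i$. Summing over the sets, neither does $\pi_j=P[\hat d(X)=j]$. Both formulas follow, because the new patient's $W$ is independent of $(X,\hat d)$ and $\mathcal D$ contains the constant plans. ∎

### Proof of Theorem 1

*Lower bound.* Fix a configuration and $\delta>0$. We use Lemma 2.4 of Gravin et al. (2023): there are random positive integers $Z_1<\cdots<Z_K$ such that any two subvectors of equal length, each listed increasingly, have laws within $\delta$ in total variation.

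Draw $\sigma$ from $Q_i$ independently of $Z$, and assign the values $Z_j$ to the treatments so that their ranking is $\sigma$. Call the resulting law $P_i^0$. For $|T|\le m$, the responses in $T$ form a subvector of $Z$ arranged according to $\sigma|_T$. Replacing this subvector by $(Z_1,\ldots,Z_{|T|})$ changes their law by at most $\delta$, and the new law does not depend on $i$. Thus the $T$-marginal of $P_i^0-P_1^0$ has total variation norm $O(\delta)$. Implied constants here depend only on $K$.

We now make the marginals exactly equal. For a signed measure $D$ on $\mathbb R^K$, let $M_TD$ be the product of its $T$-marginal with uniform laws on $(0,1)$ in the other coordinates. Then $M_SM_T=M_{S\cap T}$. Hence the operator
$$M=\mathrm{Id}-\prod_{|S|=m}(\mathrm{Id}-M_S)$$
is a fixed linear combination of the $M_T$ with $|T|\le m$, and $M_SM=M_S$ whenever $|S|=m$. So $D_i=M(P_i^0-P_1^0)$ has norm $O(\delta)$ and has the same $m$-dimensional marginals as $P_i^0-P_1^0$. In particular, its total mass is zero. Also, $|D_i|$ gives no mass to ties.

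Put $D=\sum_j|D_j|$ and
$$P_i=\frac{P_i^0-D_i+D}{1+D(\mathbb R^K)}.$$
These are probability laws without ties. They have identical $m$-dimensional marginals, and $P_i[W=j]=q_j(Q_i)+O(\delta)$. By Lemma 2, the $w$-average of the regrets of any procedure under $P_1,\ldots,P_K$ is at least $L-O(\delta)$. Let $\delta\to0$ and maximize over configurations.

*Upper bound.* The argument follows the pattern of Blackwell (1956). We bound the unobservable regret by observable functions, and then control these by exponential weighting.

Let $\mathcal C$ be the polyhedron of tuples $(\pi,h_1,\ldots,h_K)$ in which $\pi$ is a probability vector, $h_i\in\mathcal H$, and
$$h_i(\sigma)\ge I[W(\sigma)=i]-\pi_{W(\sigma)}\qquad\text{for all }i,\sigma.\tag{7}$$
It is the sum of a bounded polytope $\mathcal C_0\subset\mathcal C$ and its recession cone. In that cone $\pi=0$ and every $h_i\ge0$. Therefore $\sum_iw_iE_Qh_i$ has the same minimum over $\mathcal C_0$ as over $\mathcal C$, for all $w$ and $Q$.

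For any function $u$ on rankings, linear programming duality gives
$$\min\{E_Qh:h\in\mathcal H,\ h\ge u\}=\max_{Q'\sim Q}E_{Q'}u.$$
Consequently, for each probability vector $w$,
$$\begin{aligned}
\min_{\mathcal C_0}\max_\sigma\sum_iw_ih_i(\sigma)
&=\max_Q\min_{\mathcal C}\sum_iw_iE_Qh_i\\
&=\max_Q\min_\pi\max_{Q_1,\ldots,Q_K\sim Q}\sum_iw_i\{q_i(Q_i)-\pi'q(Q_i)\}\le R(K,m).
\end{aligned}$$
The first and last steps use the minimax theorem for bilinear functions on polytopes. We obtain $(\pi^w,h^w)\in\mathcal C_0$ satisfying (7) and
$$\sum_iw_ih_i^w(\sigma)\le R(K,m)\qquad\text{for all }\sigma.\tag{8}$$
Choosing the lexicographically least minimizer makes it semialgebraic, hence Borel, in $w$.

Using a fixed basis of $\mathcal H$, write $h_i^w(\sigma)=\binom Km^{-1}\sum_{|S|=m}h^w_{i,S}(\sigma|_S)$, with components depending linearly on $h_i^w$. Since $\mathcal C_0$ is bounded, $|h^w_{i,S}|\le B$ for some $B>0$ depending only on $K$.

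Give patient $t$, whose ranking is $\sigma_t$, an independent uniform $m$-set $S_t$. Define recursively
$$\omega_t(d)\propto\exp\Big\{\gamma\sum_{s<t}g_s(d)\Big\},\qquad w_{t,i}(x)=\omega_t\{d:d(x)=i\},$$
$$\pi_t(x)=\pi^{w_t(x)},\qquad g_t(d)=h^{w_t(X_t)}_{d(X_t),S_t}(\sigma_t|_{S_t}),$$
where $\gamma=B^{-1}\sqrt{2\log|\mathcal D|/n}$. Report the plan (4). For every sequence of gains in $[-B,B]$, these weights satisfy
$$\sum_tg_t(d^*)\le\sum_t\sum_d\omega_t(d)g_t(d)+B\sqrt{2n\log|\mathcal D|}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Take expectations, averaging over $S_t$ first in the $t$th term. By (7) and (5), the left side has expectation at least $n\{V^*-EV(\hat d)\}$. By (8), the double sum has expectation at most $nR(K,m)$. Divide by $n$. ∎

### Proof of Theorem 2

To bound the loss (2) from above, it suffices to exhibit one $\pi$. In lower bounds we take $Q_i=Q_1$ whenever $w_i=0$.

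**Part (i).** A uniform $\pi$ gives $L\le1-1/K$. Equality holds when $w$ is uniform and $Q_i$ always ranks $i$ first.

**Part (ii), upper bounds.** The numbers $u_i=\min_{j\ne i}Q[i\succ j]$ are common to all laws $Q$ of a configuration, and $q_i(Q)\le u_i$. If every $u_i\le1/2$, a uniform $\pi$ gives $L\le1/2-1/K$. For $K=3$ this is smaller than $3-2\sqrt2$.

Otherwise, relabel so that $u=u_1>1/2$. For any law of the configuration, $q_1\le u$ and $q_j\le1-u$ for $j\ne1$. Let $\pi$ choose treatment 1 with probability $\lambda$ and choose uniformly otherwise. Then
$$q_1-\pi'q\le(1-\lambda)\Big(u-\frac1K\Big),\qquad q_j-\pi'q\le1-u-\lambda q_1-\frac{1-\lambda}K.\tag{9}$$

For $K\ge4$, put $a=u-1/2$, $b=1/2-1/K$ and $\lambda=\min(1,Ka)$. The second bound in (9) is at most $b-a+\lambda/K\le b$. The first is either zero or $(1-Ka)(b+a)\le b+a-Kab\le b$, because $Kb\ge1$.

For $K=3$, we also have $q_1\ge2u-1$. Put $x=3u-1>1/2$. If $x\ge1$, then $\lambda=1$ makes both bounds nonpositive. If $x<1$, take $\lambda=(2x-1)/(2-x)$. The two bounds are then at most $(1-\lambda)x/3$ and $(1-x)(1+2\lambda)/3$. Both equal $x(1-x)/(2-x)$, whose maximum is $3-2\sqrt2$, attained at $x=2-\sqrt2$.

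**Part (ii), lower bounds.** Let $Q_i$ place $i$ first or last with equal probabilities and order the other treatments uniformly. All pairwise probabilities are $1/2$. With $w$ uniform, the loss is $1/2-1/K$.

For $K=3$, take $x=2-\sqrt2$ and $u=(1+x)/3$. Let $Q_1$ give mass $u/2$ to each of the rankings $123,132$, and $(1-u)/2$ to each of $231,321$. Let $Q_2=Q_3$ give mass $u-1/2$ to each of $123,132$, and $1-u$ to each of $213,312$. Under both laws, 1 beats each rival with probability $u$, and 2 beats 3 with probability $1/2$. With $v=x/(2-x)$ and $w=(1-v,v/2,v/2)$,
$$L=\min\{v(1-x),\,(1-v)x/2\}=3-2\sqrt2.$$

**Part (iii), upper bound.** Put $a_i=q_i(Q_i)$, and let $S$ have $k\ge2$ elements. For $i\in S$, let $r_i$ be the number of members of $S$ ranked above $i$. Let $\phi$ be a quadratic that is nonnegative on the integers and has $\phi(0)=1$. Then $\phi(r_i)\in\mathcal H$ and $\phi(r_i)\ge I[W=i]$. Since the $r_i$ run through $0,\ldots,k-1$,
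$$\sum_{i\in S}a_i\le\sum_{i\in S}E_{Q_i}\phi(r_i)=E_{Q_1}\sum_{i\in S}\phi(r_i)=\sum_{j=0}^{k-1}\phi(j).$$
For $k\ne4$, take $\phi(j)=\{1-3j/(2k-1)\}^2$, which gives the sum $k(k+1)/(4k-2)$. For $k=4$, take $\phi(j)=(1-j/2)(1-j/3)$, which gives $4/3$. In all cases,
$$(k-1)\sum_{i\in S}a_i\le\tfrac4{15}k^2.\tag{10}$$
Indeed, for $k\ne4$ the required inequality reduces to $(k-3)(k-5)\ge0$, and for $k=4$ it reads $4\le64/15$.

Now take $S=\{i:a_i>4/15\}$ and $k=|S|$. If $k\ge2$, the Cauchy–Schwarz inequality and (10) give
$$\sum_{i\in S}\Big(1-\frac4{15a_i}\Big)\le k-\frac{4k^2}{15\sum_{i\in S}a_i}\le1.$$
The left side is also at most 1 when $k\le1$. So some probability vector has $\pi_i\ge1-4/(15a_i)$ on $S$. For every $i$ it satisfies $q_i(Q_i)-\pi'q(Q_i)\le(1-\pi_i)a_i\le4/15$.

**A construction for the remaining lower bounds.** Call treatments $1,\ldots,k$ *candidates* and the other $N=K-k$ treatments *decoys*. An ordering of the candidates and a vector $z\in\{0,1\}^N$ generate a ranking as follows. List the decoys with $z_l=1$, then the candidates, then the other decoys, with each group of decoys in uniformly random order. A candidate is first exactly when $z=0$. If $z$ is exchangeable, each decoy is first with probability $P[z\ne0]/N$. Halpern et al. (2024) use the case of two candidates whose order is determined by the parity of a uniform $z$.

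**Part (iii), lower bound.** Take $k=5$ and $N=K-5\ge12$. Under $\mu$, let $z$ be all ones with probability $1/N$ and zero otherwise. Under $\nu$, let $z$ be a uniformly chosen unit vector. These laws have the same one-dimensional marginals. For $i\le5$, define $Q_i$ as follows, with the other four candidates in uniform order.

- With probability $1/3$, place $i$ first among the candidates and draw $z$ from $\mu$.
- With probability $2/3$, place $i$ fourth among the candidates and draw $z$ from $\nu$.

In a triple of candidates containing $i$, treatment $i$ is first with probability $1/3$ and last with probability $\frac23\binom32/\binom42=1/3$. By symmetry among the other candidates, every triple of candidates is ranked uniformly.

Now consider any triple of treatments. If it contains one decoy, that decoy's coordinate of $z$ is independent of the order of the candidates. If it contains at least two, the order of the candidates is irrelevant, and $z$ has law $\frac13\mu+\frac23\nu$ for every $i$. Hence $Q_1\sim\cdots\sim Q_5$.

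Put $\theta=1-1/N$. Under $Q_i$, treatment $i$ is first with probability $\theta/3$, and no other candidate is ever first. Each decoy is first with probability $(1-\theta/3)/N$, which is at most $\theta/15$ for $N\ge12$. With $w$ uniform on the candidates, $L=\theta/3-\theta/15=4\theta/15$.

**Part (iv), lower bound.** We use the dual form of (3), as in Bogdanov et al. (2016). The number $A(N,\ell)$ is the maximum of $\psi(0)$ over functions $\psi$ with $\sum_z|\psi(z)|\le1$ that are orthogonal to all polynomials of degree at most $\ell$. Averaging over permutations gives a symmetric maximizer. Its norm is one, and its sum is zero. Thus $\mu=2\psi^+$ and $\nu=2\psi^-$ are exchangeable probability laws with equal $\ell$-dimensional marginals, and
$$\mu(0)=2A(N,\ell),\qquad\nu(0)=0.\tag{11}$$

Take $k=2$, $N=K-2$ and $\ell=m-2$, and write $a=A(N,\ell)$. For $i=1,2$, let $Q_i^0$ order the candidates by a fair coin. It draws $z$ from $\mu$ if $i$ is the higher candidate, and from $\nu$ otherwise.

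An $m$-set containing both candidates contains only $m-2$ decoys, on which $\mu$ and $\nu$ agree. On any other $m$-set, the order of the candidates is irrelevant and $z$ has law $(\mu+\nu)/2$. Hence $Q_1^0\sim Q_2^0$. Under $Q_i^0$, treatment $i$ is first with probability $a$, the other candidate is never first, and each decoy is first with probability at most $1/(K-2)$.

Let $Q_i=(1-2/K)Q_i^0+(2/K)\bar Q$, where $\bar Q$ is a fixed law ranking each candidate first with probability $1/2$. Each decoy is now first with probability at most $1/K$. With $w_1=w_2=1/2$, the maximum in (2) is therefore attained by a candidate, and
$$L=\Big\{\frac1K+\frac{K-2}Ka\Big\}-\Big\{\frac1K+\frac{K-2}{2K}a\Big\}=\frac{K-2}{2K}a.$$

**Part (iv), upper bounds.** Fix a configuration, and put $b_j=\max_i\{q_j(Q_j)-q_j(Q_i)\}\ge0$. The choice $\pi=w$ gives
$$L\le\sum_jw_j\sum_{i\ne j}w_i\{q_j(Q_j)-q_j(Q_i)\}\le\sum_jw_j(1-w_j)b_j.\tag{12}$$

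Let $k\in\{2,4\}$ with $k\le m$, and let $f$ attain $a=A(K-k,m-k)$ in (3). Fix a $k$-set $S$ and $j\in S$. Let $F_j$ be the event that $j$ is first within $S$, and put $z_l=I[l\succ j]$ for $l\notin S$. Then $I[W=j]=I[F_j]I[z=0]$.

The function $h=I[F_j]f(z)$ belongs to $\mathcal H$, because each of its terms involves $S$ and at most $m-k$ other treatments. Moreover, $|h-I[W=j]|\le aI[F_j]$. Both $E_{Q_i}h$ and $Q_i(F_j)$ are independent of $i$, so $b_j\le2aQ_1(F_j)$. The events $F_j$ partition the rankings, and therefore
$$\sum_{j\in S}b_j\le2a\qquad\text{for every $k$-set }S.\tag{13}$$

The numbers $\rho_j=kw_j(1-w_j)$ lie in $[0,1]$, since $k\le4$, and their sum is at most $k$. Hence $\sum_j\rho_jb_j$ is at most the sum of the $k$ largest $b_j$. By (12) and (13), $L\le2a/k$. The cases $k=2$ and $k=4$ are the two stated bounds. ∎

### Proof of Lemma 1

(a) For monotonicity, set a variable to zero. For the next inequality, multiply an approximant in $N-1$ variables by $1-z_N$. For the last, replace an approximant $f$ in $N$ variables by $f(z,0)-f(z,1)$.

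For (b) and (c), let $\Lambda_\ell$ be the maximum of $G(0)$ over univariate polynomials of degree at most $\ell$ with $|G|\le1$ on $\{1,\ldots,N\}$. Averaging over permutations reduces (3) to polynomials in $\sum_lz_l$. An optimal such polynomial $f$, with error $a=A(N,\ell)$, satisfies $1-a\le f(0)\le a\Lambda_\ell$. Conversely, an extremal $G$ gives the approximant $G/(1+\Lambda_\ell)$. Thus
$$A(N,\ell)=1/(1+\Lambda_\ell),\qquad\Lambda_\ell\ge1.\tag{14}$$

Fix an extremal $G$, and write its Newton expansion as
$$G(x)=\sum_{j=0}^\ell(-1)^ja_j\binom{x-1}j,\qquad a_j=(-1)^j\Delta^jG(1),$$
where $\Delta$ is the forward difference. Put $\varphi(s)=\sum_ja_js^j$, so that $\varphi(1)=G(0)=\Lambda_\ell$.

*The coefficients $a_j$ are positive.* The sign of $G$ changes at least $\ell$ times along the points of $\{1,\ldots,N\}$ where $|G|=1$. Otherwise, some $H$ of degree at most $\ell-1$ would have the same strict signs at those points. For small $\epsilon>0$, the polynomial $G(x)-\epsilon xH(x)$ would have maximum modulus below one on the grid and the same value at zero. Rescaling it would contradict extremality.

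It follows that $G$ has degree exactly $\ell$. Differencing a sequence removes at most one sign change, so $\Delta^jG$ has at least $\ell-j$ sign changes on $\{1,\ldots,N-j\}$. Its degree is $\ell-j$, so all its zeros exceed 1. Since $G(0)>0$, the polynomial $G$ is positive near $-\infty$. Hence $\Delta^jG$ has sign $(-1)^j$ near $-\infty$, and therefore also at 1. This proves $a_j>0$.

*A bound on $\varphi(2)$.* The Markov inequalities imply that a polynomial of degree $\ell$ on an interval of length $T$ satisfies $\|G^{(j)}\|\le(2\ell^2/T)^j\|G\|/j!$ in the supremum norm (Rivlin, 1990). Every point of $[0,N]$ is within distance one of the grid, so the case $j=1$ gives
$$(1-2\ell^2/N)\,\|G\|_{[0,N]}\le1.\tag{15}$$

Coppersmith and Rivlin (1992) prove that a polynomial of degree $\ell<N$, bounded by one at $1,\ldots,N$, is bounded by $c_1\exp\{c_2\ell^2/(N-1)\}$ on $[1,N]$, with absolute constants $c_1,c_2$. Use this when $\ell^2>N/4$, and use (15) otherwise. In both cases $\|G\|_{[1,N]}\le e^{C_1\ell^2/N}$ for an absolute $C_1$. Since $a_j\le\|G^{(j)}\|_{[1,N]}$,
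$$\varphi(2)\le\exp\Big\{\frac{C_1\ell^2}N+\frac{4\ell^2}{N-1}\Big\}\le2^{C_2\ell^2/N}\tag{16}$$
for an absolute $C_2$.

(b) By (14), $A(N,\ell)\ge1/(2\Lambda_\ell)$. The two lower bounds now follow from (15), and from $\Lambda_\ell\le\varphi(2)$ with (16).

The Chebyshev polynomial for $[1,N]$ gives $\Lambda_\ell\ge1+2\ell^2/N$. This proves the upper bound when $\ell^2/N$ is below any fixed constant. Buhrman et al. (1999) show that $A(N,\ell)\le\epsilon$ whenever $\epsilon\le1/3$ and $\ell\ge C_0\sqrt{N\log(1/\epsilon)}$, with $C_0$ absolute. This covers the remaining range.

(c) Since all $a_j>0$, the function $u\mapsto\log\varphi(e^u)$ is convex. By (16) and $\varphi(1)\ge1$, its slope for $u\le0$ is at most $C_2\ell^2/N$. Hence
$$\varphi(s)\ge s^{C_2\ell^2/N}\Lambda_\ell\qquad(0<s\le1).$$
Define
$$G_s(x)=\sum_{j=0}^\ell(-s)^ja_j\binom{x-1}j.$$
For $x\in\{1,\ldots,N\}$, this equals $EG(1+\xi)$, where $\xi$ is binomial with parameters $x-1$ and $s$. So $|G_s|\le1$ on the grid, while $G_s(0)=\varphi(s)$.

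The leading terms cancel in $G_s-s^\ell G$, which therefore has degree at most $\ell-1$. Taking $s=\alpha^{1/\ell}$, we obtain
$$\Lambda_{\ell-1}\ge\frac{\alpha^{C_2\alpha}-\alpha}{1+\alpha}\,\Lambda_\ell=\{1-O(\alpha\log(1/\alpha))\}\Lambda_\ell.$$
Together with $\Lambda_{\ell-1}\le\Lambda_\ell$ and (14), this proves (c). ∎

### Proof of Corollary 1

Theorem 2(iv) and Lemma 1(b) give
$$R(K,m)\ge\frac14-\frac{1+(m-2)^2}{2K}.$$
The upper bound in (a) follows from $A\le1/2$.

For (b), Theorem 2(iv) and Lemma 1(a) give
$$\frac{K-2}{2K}A(K,m)\le R(K,m)\le\tfrac12A(K,m-4).$$
Now apply Lemma 1(c) four times.

For (c), combine Theorem 2(iv) with $(K-2)/(2K)\ge1/6$ and $A(K,m)\le A(K-2,m-2)\le4A(K,m)$. The last assertion follows from Lemma 1(b). ∎

### Proof of Theorem 3

Suppress the argument $X_t$, and put $g_t=I[d^*(X_t)=J_t]/\pi_{t,J_t}$. We have $\eta/\pi_{t,i}\le1$ and $w_{t,i}/\pi_{t,i}\le1/(1-K\eta)$. Since $e^y-1\le y+y^2$ on $[0,1]$, the normalizing factor in Step 4 satisfies
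$$1+w_{t,J_t}\big(e^{\eta/\pi_{t,J_t}}-1\big)\le\exp\Big\{\frac{\eta(1+\eta/\pi_{t,J_t})}{1-K\eta}\Big\}.$$
As $\omega_{n+1}(d^*)\le1$, it follows that
$$\sum_tg_t\le\frac{\log|\mathcal D|}\eta+\sum_t\frac{1+\eta/\pi_{t,J_t}}{1-K\eta}.$$
Treatment $i$ is tried with conditional probability at most $m\pi_{t,i}$, so $E[1/\pi_{t,J_t}]\le mK$. Using $m\ge2$ and $\varepsilon_n\le1$, we get
$$\frac1n\sum_tEg_t\le\varepsilon_n+\frac{1+\varepsilon_n}{1-\varepsilon_n/m}\le1+4\varepsilon_n.\tag{17}$$

Whenever $W_t$ is tried, $J_t=W_t$. Also, $\min\{1/y,m\}\ge2/v-y/v^2$ for $y>0$ and $v\ge2/m$. Conditioning on the past and on $(X_t,Y_t^*)$ therefore gives
$$Eg_t\ge E\Big[I[d^*(X_t)=W_t]\min\{1/\pi_{t,W_t},\,m\}\Big]\ge\frac{2V^*}v-\frac{E\pi_{t,W_t}}{v^2}.$$
Averaging over $t$ and using (5) and (17) proves (6). Parts (a), (b) and (c) are the cases $v=V^*$, $v=1/2$ and $v=1$. ∎

### Proof of Theorem 4

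Take $\mu$ and $\nu$ from (11) with $\ell=m$. Draw $T\in\{1,\ldots,k\}$ with probabilities $v_1,\ldots,v_k$. Give treatment $T$ grade 1, and give the rest of the first $k$ treatments grade 0. Under $P_i$, draw $z$ from $\mu$ if $T=i$ and from $\nu$ otherwise. Give the last $N$ treatments the grades $2z_1,\ldots,2z_N$. Add the noise, and take $X$ independent of everything else.

Since $\mu$ and $\nu$ have the same $m$-dimensional marginals, so do $P_1,\ldots,P_k$. Furthermore,
$$P_i[W=i]=2A(N,m)v_i,\qquad P_i[W=j]=0\quad(j\le k,\ j\ne i),\qquad P_i[W=j]\le\frac1N\quad(j>k).$$
Lemmas 1(b) and 2 give $|V^*-v_i|\le2m^2/N$. By Lemma 2, a single probability vector $\pi$ satisfies $E_{P_i}V(\hat d)\le\pi_iv_i+1/N$ for every $i$. Divide by $v_i$ and sum. The last assertion follows because $\sum_iv_i=1$. ∎
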